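# A Short Analysis of Projection-free Online Learning with Arbitrary Delays

Claude

*Autonomous unpublished manuscript*

## Abstract

Wan, Wang, Yao, Tu, and Zhang proved that online Frank-Wolfe (OFW), updated once for every gradient that arrives, has regret $O(T^{3/4}+\bar dT^{1/4})$ under arbitrary delays with average $\bar d$. We give a short, self-contained proof of this theorem for the same algorithm and parameter, with smaller constants. We measure the optimization error against an arbitrary fixed point rather than a moving minimizer. The curvature of the surrogate loss then pays for each new gradient, and the error obeys a linear recursion. One further inequality bounds the combined effect of this error and the delays. The argument needs no reordering of rounds, no stability lemma, and no separate drift analysis. The same scheme proves their theorems for strongly convex and for smooth losses, with a sharper dependence on the delays.

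## 1 Introduction

In online convex optimization (OCO), a player picks decisions $x_1,\dots,x_T$ from a convex set $\mathcal K\subseteq\mathbb R^n$ and pays a convex loss $f_t(x_t)$ for each. Its performance against a comparator $x^*\in\mathcal K$ is the regret
$$R(T)=\sum_{t=1}^T\big(f_t(x_t)-f_t(x^*)\big).$$
Gradient descent guarantees $R(T)=O(\sqrt T)$ at the price of one projection per round (Zinkevich, 2003). When projections are too costly, online Frank-Wolfe (OFW) guarantees $O(T^{3/4})$ with one linear optimization per round (Hazan and Kale, 2012).

Wan et al. (2022a) studied OFW when gradients arrive late and out of order. Let $G$ bound the gradients, let $D$ bound the diameter of $\mathcal K$, and let $\bar d$ be the average delay. Their main theorem (Theorem 1 there) states that delayed OFW satisfies
$$R(T)\le 7GDT^{3/4}+GD(\bar d+1)T^{1/4}.\tag{1}$$

Their proof, already a simplification of the conference version (Wan et al., 2022b), uses four lemmas. It runs the algorithm past the horizon and permutes the rounds into order of arrival. It then bounds the regret of the permuted game and, separately, the drift between the two games. Both bounds depend on the error $e_\tau$ with which OFW minimizes its $\tau$-th surrogate loss. That error is controlled through the stability of the exact minimizers and the nonlinear recursion
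$$e_\tau\le(1-\sigma)\big(e_{\tau-1}+\eta G\sqrt{e_{\tau-1}}+\eta^2G^2\big)+\sigma^2D^2,$$
where $\eta$ is the learning rate and $\sigma$ is a step size.

Most of these steps can be dropped. Fix any $u\in\mathcal K$, measure the error against $u$, and let $r$ be the distance from the current iterate to $u$. A new gradient raises this error by at most $\eta Gr$. Since the surrogate is quadratic, a Frank-Wolfe step gains $\sigma r^2$ beyond its usual contraction. The net cost is at most $\eta^2G^2/(4\sigma)$ whatever $r$ is, so $r$ never has to be estimated and no minimizer has to be tracked. We then take $u$ to be the regularized leader that knows every gradient up to the current round. The delays enter only through the number of gradients that this leader has seen and the player has not.

We obtain the following results, where $d$ is the largest delay.

- For convex losses, we prove (1) from one short lemma, and the constant $7$ drops to $1+\sqrt5/2<2.12$.
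- For strongly convex losses, the same argument gives $O(T^{2/3}+\min\{d\log T,\sqrt{\bar dT}\})$. This contains the $O(T^{2/3}+d\log T)$ bound of Wan et al. (2022a).
- For smooth losses, we prove $O(T^{2/3}+\bar dT^{1/3})$ for their delayed online smooth projection-free (OSPF) algorithm. Their bound has $d$ in place of $\bar d$.

None of the proofs quotes a guarantee for a non-delayed algorithm. Section 2 discusses earlier analyses, Section 3 states the results, Section 4 proves them, and Section 5 concludes. The proof of (1) is in Sections 4.1–4.3.

## 2 Related Work

We describe the closest proofs and indicate which ideas we take from them.

### 2.1 Projection-free OCO Algorithms

OFW adapts the method of Frank and Wolfe (1956) to online learning. Its standard analysis is an induction on the error relative to the current minimizer of the surrogate (Hazan and Kale, 2012; Hazan, 2016). Wan and Zhang (2021) and Garber and Kretzu (2021) follow this pattern for strongly convex losses. For smooth losses, Hazan and Minasyan (2020) built OSPF from the perturbed leader of Kalai and Vempala (2005). In these last two settings, Wan et al. (2022a) import the non-delayed guarantees and add an analysis of the delays.

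The closest recent simplification is the potential-based proof of Weibel et al. (2026a), which gives regret below $1.76\,GDT^{3/4}$. It also exploits the quadratic form of the surrogate and avoids the nonlinear recursion. Its potential contains the squared distance to the moving leader, and its one-step inequality rests on a sum-of-squares certificate found with semidefinite programming. It concerns prescribed step sizes and immediate feedback, whereas (1) involves a line search and delays. In high dimension, the rate $T^{3/4}$ is optimal for one oracle call per round (Weibel et al., 2026b; Sinha, 2026; Aggarwal, 2026).

The Frank-Wolfe descent inequality is classical (Jaggi, 2013), and writing it against an arbitrary point is familiar offline (Lan, 2013). Our addition is to keep its curvature term and spend it on the change of the surrogate, with the reference point held fixed. We have not seen this step in earlier analyses of OFW.

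### 2.2 OCO under Delayed Feedback

Early reductions run several copies of a non-delayed learner (Weinberger and Ordentlich, 2002; Joulani et al., 2013). Quanrud and Khashabi (2015) showed that one copy of gradient descent attains $O(\sqrt{\bar dT})$. Joulani et al. (2016) split the regret into a non-delayed term, taken in order of arrival, and a drift term. Wan et al. (2022a) follow this route for OFW, and Ryabchenko et al. (2026a) develop it into a general reduction.

A second route keeps the rounds in their original order and compares the player with a fictitious learner that has no delay. It is standard for follow-the-regularized-leader (Flaspohler et al., 2021; Qiu et al., 2025; Ryabchenko et al., 2026b), and Wan et al. (2022a) use it for OSPF. We borrow this comparison and the usual count of missing gradients. We also use the be-the-leader inequality of Kalai and Vempala (2005). A delay term of the kind in our Theorem 2 was obtained for a projection-based method by Qiu et al. (2025).

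## 3 Main Results

After fixing notation, we recall the three algorithms of Wan et al. (2022a) and state a regret bound for each.

### 3.1 Preliminaries

All norms are Euclidean, and the losses are convex. A loss $f$ is *$\alpha$-smooth* if $\nabla f$ is $\alpha$-Lipschitz on $\mathcal K$. It is *$\beta$-strongly convex* if $f(y)\ge f(x)+\langle\nabla f(x),y-x\rangle+\frac\beta2\|y-x\|^2$ for all $x,y\in\mathcal K$.

**Assumption 1.** $\|\nabla f_t(x)\|\le G$ for all $t$ and all $x\in\mathcal K$.

**Assumption 2.** $\mathcal K$ is a nonempty closed convex set of diameter at most $D$.

The gradient $g_t=\nabla f_t(x_t)$ reaches the player at the end of round $t+d_t-1$, where $d_t\ge1$ is an integer. Write $\bar d=\frac1T\sum_td_t$ and $d=\max_td_t$. When $x_t$ is chosen, the gradients still missing among $g_1,\dots,g_t$ are indexed by
$$\mathcal U_t=\{s:\ s\le t\le s+d_s-1\}.$$
Put $m_t=|\mathcal U_t|$. Then $1\le m_t\le\min\{t,d\}$. Since each $s$ lies in at most $d_s$ of these sets,
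$$\sum_{t=1}^Tm_t\le\bar dT.\tag{2}$$

### 3.2 Delayed OFW for Convex Losses

Let $\bar g_\tau$ be the sum of the first $\tau$ gradients received, with $\bar g_0=0$. The surrogate losses and their quadratic coefficients are
$$F_\tau(y)=\eta\langle\bar g_\tau,y\rangle+\|y-y_1\|^2,\qquad a_\tau=1.$$

> **Algorithm 1 (delayed OFW).** Start from any $y_1\in\mathcal K$ and $\tau=1$. In round $t$, play $x_t=y_\tau$. Then, for each gradient that arrives in this round:
>
> 1. Add it to $\bar g_{\tau-1}$ to obtain $\bar g_\tau$ and $F_\tau$.
> 2. Find $v_\tau\in\arg\min_{v\in\mathcal K}\langle\nabla F_\tau(y_\tau),v\rangle$.
> 3. Let $\sigma_\tau$ minimize $\sigma\langle\nabla F_\tau(y_\tau),v_\tau-y_\tau\rangle+a_\tau\sigma^2\|v_\tau-y_\tau\|^2$ over $\sigma\in[0,1]$.
> 4. Set $y_{\tau+1}=y_\tau+\sigma_\tau(v_\tau-y_\tau)$ and increase $\tau$ by one.

**Theorem 1.** *Under Assumptions 1 and 2, for every $x^*\in\mathcal K$, Algorithm 1 with $\eta=D/(GT^{3/4})$ satisfies*
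$$R(T)\le\Big(1+\frac{\sqrt5}{2}\Big)GDT^{3/4}+GD\bar dT^{1/4}.$$

**Remark 1.** This implies (1) for every $T$ and every delay sequence. The proof applies to each run separately. Hence the losses and delays may be chosen adaptively, and simultaneous arrivals may be processed in any order.

### 3.3 Delayed OFW for Strongly Convex Losses

**Algorithm 2** performs the steps of Algorithm 1 with
$$F_\tau(y)=\langle\bar g_\tau,y\rangle+\frac\beta2\sum_{i=1}^\tau\|y-y_i\|^2,\qquad a_\tau=\frac{\beta\tau}2.$$

**Theorem 2.** *Let the losses be $\beta$-strongly convex, and put $C_1=G+\beta D$ and $C_2=G+2\beta D$. Under Assumptions 1 and 2, for every $x^*\in\mathcal K$, Algorithm 2 satisfies*
$$R(T)\le\frac{3C_1C_2}{2\beta}T^{2/3}+\frac{2C_1(C_1+C_2)}{\beta}\min\Big\{d(1+\ln T),\ 2\sqrt{\bar dT}\Big\}.$$

**Remark 2.** The first entry of the minimum gives Theorem 2 of Wan et al. (2022a) term by term. The coefficient of $d\ln T$ is the same as theirs. Their coefficient of $T^{2/3}$ is $6\sqrt2C_2(C_1+2C_2)/\beta$, and their coefficient of $d$ exceeds $4\sqrt2C_2(C_1+C_2)/\beta$.

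### 3.4 Delayed OSPF for Smooth Losses

> **Algorithm 3 (delayed OSPF).** Split the rounds into blocks of length $K$. At the start of a block, let $\hat g$ be the sum of the gradients received so far, and draw $w_1,\dots,w_K$ independently and uniformly from the unit ball. Throughout the block, play
> $$\frac1K\sum_{j=1}^K\arg\max_{x\in\mathcal K}\langle-\hat g+w_j/\delta,\,x\rangle.$$

As in the original statement, the block length $T^{1/3}$ is taken to be an integer.

**Theorem 3.** *Let the losses be $\alpha$-smooth, and let the losses and delays be fixed in advance. Under Assumptions 1 and 2, for every $x^*\in\mathcal K$, Algorithm 3 with $\delta=2/(\sqrt nGT^{2/3})$ and $K=T^{1/3}$ satisfies*
$$\mathbb E[R(T)]\le\alpha D^2T^{2/3}+\tfrac32\sqrt n\,GDT^{2/3}+\sqrt n\,GD\bar dT^{1/3}.$$

**Remark 3.** Theorem 3 of Wan et al. (2022a) has the same three terms with constants $4,2,2$, and with $d$ in place of $\bar d$.

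## 4 Theoretical Analysis

Each proof compares $x_t$ with a leader $p_t$ that knows $g_1,\dots,g_t$. The regret of the leader telescopes, so the work is to bound the cost of playing $x_t$ instead of $p_t$.

### 4.1 Preliminaries for the Analysis

We use three elementary facts.

First, if $F$ is $a\|\cdot\|^2$ plus an affine function, then
$$F(u)=F(y)+\langle\nabla F(y),u-y\rangle+a\|u-y\|^2.\tag{3}$$
Thus steps 3 and 4 of Algorithm 1 minimize $F_\tau$ on the segment $[y_\tau,v_\tau]$. Also, if $p$ minimizes $F$ on $\mathcal K$ and $x\in\mathcal K$, then $\langle\nabla F(p),x-p\rangle\ge0$, and so $a\|x-p\|^2\le F(x)-F(p)$.

Second, for $r,A,B\ge0$,
$$r^2\le A+Br\quad\Longrightarrow\quad r\le\sqrt A+B,\tag{4}$$
because otherwise $r(r-B)>A$.

Third, let $\Phi_0,\dots,\Phi_T$ be functions on $\mathcal K$ with minimizers $p_0,\dots,p_T$, and put $\ell_t=\Phi_t-\Phi_{t-1}$. Then $\ell_t(p_t)\le\Phi_t(p_t)-\Phi_{t-1}(p_{t-1})$. Summing and using $\Phi_T(p_T)\le\Phi_T(x^*)$ gives the be-the-leader inequality
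$$\sum_{t=1}^T\big(\ell_t(p_t)-\ell_t(x^*)\big)\le\Phi_0(x^*)-\Phi_0(p_0).\tag{5}$$

### 4.2 Proof of Theorem 1

We need one property of the iterates, proved in Section 4.3. Up to its constant, the statement is the usual error bound for OFW.

**Lemma 1.** *Let $\epsilon=5D^2/(4\sqrt T)$. In the setting of Theorem 1, every iterate $y_{\tau+1}$ with $\tau\ge0$ satisfies $F_\tau(y_{\tau+1})-F_\tau(u)\le\epsilon$ for all $u\in\mathcal K$.*

Let $p_t$ minimize $\Phi_t(x)=\eta\sum_{s\le t}\langle g_s,x\rangle+\|x-y_1\|^2$ over $\mathcal K$, and put $r_t=\|x_t-p_t\|$. Before round $t$, the player has received $\tau=t-m_t$ gradients. So $x_t=y_{\tau+1}$, and $\Phi_t$ differs from $F_\tau$ only by the missing gradients. By (3) and Lemma 1 with $u=p_t$,
$$r_t^2\le\Phi_t(x_t)-\Phi_t(p_t)=F_\tau(y_{\tau+1})-F_\tau(p_t)+\eta\sum_{s\in\mathcal U_t}\langle g_s,x_t-p_t\rangle\le\epsilon+\eta Gm_tr_t.$$
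Hence $r_t\le\sqrt\epsilon+\eta Gm_t$ by (4). Convexity, (5), and (2) now give
$$R(T)\le\sum_{t=1}^T\langle g_t,p_t-x^*\rangle+G\sum_{t=1}^Tr_t\le\frac{D^2}{\eta}+GT\sqrt\epsilon+\eta G^2\bar dT.$$
The three terms equal $GDT^{3/4}$, $\frac{\sqrt5}2GDT^{3/4}$, and $GD\bar dT^{1/4}$. ∎

### 4.3 Proof of Lemma 1

Fix $u\in\mathcal K$. Put $h_\tau=F_\tau(y_{\tau+1})-F_\tau(u)$ and $\sigma=1/\sqrt T$. For $\tau\ge1$, with $r=\|y_\tau-u\|$,
$$\begin{aligned}
h_\tau&\le F_\tau(y_\tau)-F_\tau(u)+\sigma\langle\nabla F_\tau(y_\tau),u-y_\tau\rangle+\sigma^2D^2\\
&=(1-\sigma)\big(F_\tau(y_\tau)-F_\tau(u)\big)-\sigma r^2+\sigma^2D^2\\
&\le(1-\sigma)h_{\tau-1}+\eta Gr-\sigma r^2+\sigma^2D^2\\
&\le(1-\sigma)h_{\tau-1}+\frac{\eta^2G^2}{4\sigma}+\sigma^2D^2=(1-\sigma)h_{\tau-1}+\sigma\epsilon.
\end{aligned}\tag{6}$$
The first line holds because the line search does at least as well as the step $\sigma$, the point $v_\tau$ does at least as well as $u$ in the linear optimization, and $\|v_\tau-y_\tau\|\le D$. The second line is (3). The third uses that $F_\tau-F_{\tau-1}$ is $\eta G$-Lipschitz, and the fourth maximizes over $r$. Since $h_0=-\|u-y_1\|^2\le\epsilon$, induction gives $h_\tau\le\epsilon$. ∎

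### 4.4 Proof of Theorem 2

Here we let the algorithm also process the gradients that arrive after round $T$, so that $y_1,\dots,y_{T+1}$ all exist. This changes no decision $x_t$. The counterpart of Lemma 1 is as follows.

**Lemma 2.** *Let $\epsilon_\tau=C_1^2\tau^{1/3}/(2\beta)$. In the setting of Theorem 2, $F_\tau(y_{\tau+1})-F_\tau(u)\le\epsilon_\tau$ for all $0\le\tau\le T$ and $u\in\mathcal K$.*

Put $\ell_t(x)=\langle g_t,x\rangle+\frac\beta2\|x-y_t\|^2$, and let $p_t$ minimize $\Phi_t=\sum_{s\le t}\ell_s$ over $\mathcal K$. For any $z\in\mathcal K$, the function $\frac\beta2\|\cdot-z\|^2$ is $\beta D$-Lipschitz on $\mathcal K$. Together with strong convexity, this gives
$$\begin{aligned}
f_t(x_t)-f_t(x^*)&\le\langle g_t,x_t-x^*\rangle-\tfrac\beta2\|x_t-x^*\|^2\\
&\le\langle g_t,p_t-x^*\rangle-\tfrac\beta2\|y_t-x^*\|^2+G\|x_t-p_t\|+\beta D\|x_t-y_t\|\\
&\le\ell_t(p_t)-\ell_t(x^*)+C_1\|x_t-p_t\|+\beta D\|y_t-p_t\|.
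\end{aligned}\tag{7}$$

We bound both distances as in Section 4.2. Suppose that $0\le\tau<t$ and that $\Phi_t-F_\tau$ is $L$-Lipschitz on $\mathcal K$. By (3) and Lemma 2, the distance $r=\|y_{\tau+1}-p_t\|$ satisfies
$$\tfrac{\beta t}{2}r^2\le\Phi_t(y_{\tau+1})-\Phi_t(p_t)\le\epsilon_t+Lr.$$
By (4),
$$\|y_{\tau+1}-p_t\|\le\frac{C_1}{\beta t^{1/3}}+\frac{2L}{\beta t}.\tag{8}$$

For $x_t$, take $\tau=t-m_t$. Then $\Phi_t-F_\tau$ consists of $m_t$ linear terms and $m_t$ quadratic terms, so $L=C_1m_t$ is valid. For $y_t$, take $\tau=t-1$. Each of the $m_t-1$ further updates changes the surrogate by a $C_1$-Lipschitz function, so $L=2C_1m_t$ is valid.

Now sum (7) over $t$. Since $\Phi_0=0$, the terms $\ell_t(p_t)-\ell_t(x^*)$ have a nonpositive sum by (5). Using (8), $C_1+\beta D=C_2$, and $2\beta D\le C_2$, we get
$$R(T)\le\frac{C_1C_2}{\beta}\sum_{t=1}^Tt^{-1/3}+\frac{2C_1(C_1+C_2)}{\beta}\sum_{t=1}^T\frac{m_t}{t}.$$
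The first sum is at most $\frac32T^{2/3}$. The second is at most $d(1+\ln T)$, because $m_t\le d$. Splitting it at $k=\lfloor\sqrt{\bar dT}\rfloor$ and using $m_t\le t$ and (2) also bounds it by $k+\bar dT/(k+1)\le2\sqrt{\bar dT}$. ∎

### 4.5 Proof of Lemma 2

Fix $u$, and define $h_\tau$ and $r$ as in Section 4.3. For $\tau\ge1$, the new quadratic term of $F_\tau$ vanishes at $y_\tau$ and is nonnegative at $u$. Therefore $F_\tau(y_\tau)-F_\tau(u)\le h_{\tau-1}+Gr$. The steps of (6), with quadratic coefficient $a_\tau=\beta\tau/2$ and $\sigma=\tau^{-2/3}$, give
$$\begin{aligned}
h_\tau&\le(1-\sigma)h_{\tau-1}+Gr-\sigma a_\tau r^2+\sigma^2a_\tau D^2\\
&\le(1-\sigma)h_{\tau-1}+\frac{G^2}{4\sigma a_\tau}+\sigma^2a_\tau D^2\\
&=(1-\sigma)h_{\tau-1}+\sigma\,\frac{G^2+\beta^2D^2}{2\beta}\,\tau^{1/3}\le(1-\sigma)h_{\tau-1}+\sigma\epsilon_\tau.
\end{aligned}$$
Since $h_0=0=\epsilon_0$ and $\epsilon_\tau$ increases with $\tau$, induction gives $h_\tau\le\epsilon_\tau$. ∎

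### 4.6 Proof of Theorem 3

Let $z(\theta)$ maximize $\langle\theta,\cdot\rangle$ over $\mathcal K$. The maximizer is unique for almost every $\theta$, because the support function of $\mathcal K$ is convex and hence differentiable almost everywhere. For $w$ uniform on the unit ball, define
$$P(g)=\mathbb E_w\big[z(-g+w/\delta)\big]\in\mathcal K.$$
Wan et al. (2022a) derive the next bound, without the factor $\frac12$, from Hazan and Minasyan (2020). Section 4.7 proves it directly.

**Lemma 3.** *For all $g,g'\in\mathbb R^n$, we have $\|P(g)-P(g')\|\le\frac12\delta nD\|g-g'\|$.*

Put $p_t=P(\sum_{s\le t}g_s)$. Put also $q_t=P(\hat g)$, where $\hat g$ is the sum used in the block that contains $t$. By convexity,
$$R(T)\le\sum_{t=1}^T\langle g_t,x_t-q_t\rangle+\sum_{t=1}^T\langle g_t,q_t-p_t\rangle+\sum_{t=1}^T\langle g_t,p_t-x^*\rangle.$$

For the first sum, condition on the earlier blocks. Then $q_t$ and $\nabla f_t(q_t)$ are fixed, and $x_t$ averages $K$ independent points of $\mathcal K$ with mean $q_t$. Hence
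$$\mathbb E\langle g_t,x_t-q_t\rangle=\mathbb E\langle\nabla f_t(x_t)-\nabla f_t(q_t),x_t-q_t\rangle\le\alpha\,\mathbb E\|x_t-q_t\|^2\le\frac{\alpha D^2}{K}.$$

For the second sum, note that the $\hat g$ used in round $t$ contains every gradient received by the end of round $t-K$. So $g_s$ is absent from it in fewer than $d_s+K$ rounds $t\ge s$. By Lemma 3, this sum is at most $\frac12\delta nDG^2T(\bar d+K)$.

For the third sum, fix the realized gradients and a vector $w$ in the unit ball. Apply (5) to $\Phi_t(x)=\langle\sum_{s\le t}g_s-w/\delta,\,x\rangle$. The right side of (5) is at most $D/\delta$, and averaging over $w$ turns the minimizers into the points $p_t$. So this sum is at most $D/\delta$.

Altogether,
$$\mathbb E[R(T)]\le\frac{\alpha D^2T}{K}+\frac{\delta nDG^2T(\bar d+K)}{2}+\frac D\delta.$$
Substituting $\delta$ and $K$ gives the theorem. ∎

### 4.7 Proof of Lemma 3

We use the overlap argument of Kalai and Vempala (2005), with balls in place of cubes. Let $V_k$ be the volume of the unit ball in $\mathbb R^k$, with $V_0=1$. Positive scaling of $\theta$ does not change its maximizers. Thus $P(g)$ and $P(g')$ are the means of $z$ over two unit balls $B$ and $B'$ whose centers are $\rho=\delta\|g-g'\|$ apart.

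The contributions of $B\cap B'$ cancel. The sets $B\setminus B'$ and $B'\setminus B$ have the same volume $W$, and $z$ takes values in $\mathcal K$. Hence $\|P(g)-P(g')\|\le DW/V_n$.

Every line parallel to the shift meets $B\setminus B'$ in length at most $\rho$, so $W\le\rho V_{n-1}$. The unit ball contains the double cone over its equatorial section, so $V_n\ge2V_{n-1}/n$. Therefore $W/V_n\le n\rho/2$. ∎

## 5 Conclusion and Future Work

The regret bound of delayed OFW follows from a linear recursion against a fixed point and one comparison with the leader. The same two steps cover strongly convex losses, and the comparison with the leader also covers delayed OSPF.

We have not revisited the additional bounds for strongly convex sets in the appendix of Wan et al. (2022a). Our regret proofs for OFW use the Frank-Wolfe step only through Lemmas 1 and 2, so a better error bound can be substituted directly. It would be interesting to know whether the faster rates on such sets also follow from a recursion as short as (6).
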